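# Corrected Redundancy Bounds for Multiple Substitutions in Nanopore-Sequencing Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a simplified model of nanopore sequencing, a binary word of length $n$ is observed through the Hamming weights of its windows of length $\ell$. Banerjee *et al.* stated that, for fixed $t,\ell\ge2$, correcting $t$ substitutions in this *read vector* requires $t\log n-O(1)$ redundant bits. We show that this statement is false for every such $t$ and $\ell$: a greedily chosen checksum achieves $(t-1)\log n+t\log\log n+O(1)$ bits. In its place we prove a lower bound of $\lfloor t/2\rfloor\log n-O(1)$ bits by a short sphere-packing argument, and add $\log\log n$ to it when $t$ is odd. For every fixed $\ell\ge2$, the leading term of this bound is optimal when $t=2$ or $t=3$. For $t\ge4$ a gap remains.

## I. Introduction

Data stored in DNA must eventually be read back, and nanopore sequencers are an attractive means of doing so. Such a device measures an electric current while a strand moves through a pore. The pore holds several nucleotides at once, so neighboring symbols interfere in each measurement. The measurements are also noisy.

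Mao *et al.* [1] modeled these effects as a communication channel, and the information rates of related channels were studied in [2], [3]. Coding-theoretic work has often used a simplified model, in which a window of length $\ell$ slides along the input and reports its composition. For binary inputs, this amounts to reporting the Hamming weight. Deletions in this model were treated in [4], and duplications in [5]. For a single substitution, the optimal redundancy is $\log\log n+O(1)$, as shown in [6] for $\ell\ge3$ and in [7] for $\ell=2$. Banerjee, Yehezkeally, Wachter-Zeh and Yaakobi [8] considered the general problem.

**Question 1.** For fixed $t$ and $\ell\ge2$, how many redundant bits does a binary code of length $n$ need in order to correct $t$ substitutions in the sequence of window weights?

The main theorem of [8] (Theorem 17 there) asserts that $t\log n-O(1)$ bits are necessary whenever $t,\ell\ge2$. **That theorem is false, so it has no proof, simpler or otherwise.** One instance already conflicts with earlier work. For $t=\ell=2$, Sun and Ge [7, Corollary 7] place the optimal redundancy between $\log n-O(1)$ and $\log n+4\log\log n+O(1)$.

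This work refutes the assertion for all $t,\ell\ge2$ and gives a short proof of a corrected bound. For fixed $t\ge1$ and $\ell\ge2$, Theorem 10 shows that the optimal redundancy $\rho(n,t)$ of binary codes satisfies

$$\Big\lfloor \frac t2\Big\rfloor\log n+(t\bmod 2)\log\log n-O(1)\;\le\;\rho(n,t)\;\le\;(t-1)\log n+t\log\log n+O(1).$$

The two sides agree up to a constant for $t=1$, and in the leading term for $t=2$. Theorem 15 shows that the leading term on the left is also attained for $t=3$. We do not determine the leading term for $t\ge4$, and we make no claim of efficient encoding or decoding.

The closest earlier work is [7], whose two bounds for binary inputs and $t=\ell=2$ are extended here to all $t$ and $\ell$. Our $\log\log n$ term in the lower bound is a streamlined form of the clique covers of [6], [8], [9]. Excluding long periodic patterns is a standard step, used for instance in [7]. The greedy choice of a checksum is Varshamov's [10], and a similar saving by linear hashing was recently obtained for deletion codes [11]. For $t=3$ we use Behrend's convexity idea [12], which Yekhanin [13] applied to nonbinary codes of distance four, together with the familiar device of shifted partitions [14].

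Section II fixes the notation. Section III proves the general bounds and locates the error in [8]. Section IV treats three substitutions.

## II. Preliminaries

Let $\Sigma_q=\{0,\dots,q-1\}$, $[a,b]=\{a,\dots,b\}$ and $[n]=[1,n]$. We write $\circ$ for concatenation and $d_H$ for Hamming distance, and take logarithms to base two. Throughout, $t$ and $\ell\ge2$ are fixed and $n$ is sufficiently large. Implied constants may depend on $t$ and $\ell$.

It is convenient to define the read vector of [6], [8] for all integer vectors.

**Definition 2.** For $\boldsymbol z\in\mathbb Z^n$, put $z_i=0$ for $i\notin[n]$. The *$\ell$-read vector* $\mathcal R(\boldsymbol z)$ has entries

$$\mathcal R(\boldsymbol z)_i=z_{i-\ell+1}+\dots+z_i,\qquad i\in[n+\ell-1].$$

The same formula assigns the value $0$ to every other index $i\in\mathbb Z$.

The map $\mathcal R$ is linear, and for all $i\in\mathbb Z$,

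$$z_i-z_{i-\ell}=\mathcal R(\boldsymbol z)_i-\mathcal R(\boldsymbol z)_{i-1}.\tag{1}$$

By (1), $\mathcal R(\boldsymbol z)$ determines $\boldsymbol z$. Hence

$$d(\boldsymbol x,\boldsymbol y)\triangleq d_H(\mathcal R(\boldsymbol x),\mathcal R(\boldsymbol y))$$

is a metric on $\Sigma_2^n$. It counts the nonzero entries of $\mathcal R(\boldsymbol x-\boldsymbol y)$.

**Example 3.** For $\ell=3$, the words $100100$ and $010010$ have read vectors $11111100$ and $01111110$. The words differ in four positions, but their distance under $d$ is two.

As in [8], a set $\mathcal C\subseteq\Sigma_2^n$ is a *$t$-substitution $\ell$-read code* if $d(\boldsymbol x,\boldsymbol y)>2t$ for all distinct $\boldsymbol x,\boldsymbol y\in\mathcal C$. Its redundancy is $n-\log|\mathcal C|$, and $\rho(n,t)$ denotes the least redundancy of such a code.

The only external result that our proofs need is Hoeffding's inequality [15]: if $X$ is binomial with parameters $m$ and $\theta$, then $\Pr[X\le(\theta-\varepsilon)m]\le e^{-2\varepsilon^2m}$ for all $\varepsilon>0$.

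## III. Correcting Multiple Substitutions

We begin with the lower bound, which rests on the phenomenon seen in Example 3.

**Lemma 4.** Let $k\ge1$. Suppose that $\boldsymbol y$ is obtained from $\boldsymbol x\in\Sigma_2^n$ by moving ones at positions $i,i+\ell,\dots,i+(k-1)\ell$ one step to the right, each onto a zero. Then $d(\boldsymbol x,\boldsymbol y)=2$.

*Proof:* Together, these ones contribute $1$ to each entry of the read vector in $[i,i+k\ell-1]$. After the move, they contribute $1$ to each entry in $[i+1,i+k\ell]$. Only entries $i$ and $i+k\ell$ change. ∎

In particular, exchanging two adjacent unequal bits changes two entries of the read vector. This is enough for the leading term.

**Lemma 5.** Let $t\ge0$ and $s=\lfloor t/2\rfloor$. Every $t$-substitution $\ell$-read code $\mathcal C\subseteq\Sigma_2^n$ has size $O(2^n/n^s)$.

*Proof:* Let $m=\lfloor n/2\rfloor$. For $i\in[m]$, call the pair $(x_{2i-1},x_{2i})$ *mixed* if its bits differ. By Hoeffding's inequality, at most $2^ne^{-m/8}$ words have fewer than $m/4$ mixed pairs.

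For each remaining codeword $\boldsymbol x$, let $\mathcal S(\boldsymbol x)$ be the set of words obtained by exchanging the bits in exactly $s$ mixed pairs. Then $|\mathcal S(\boldsymbol x)|\ge\binom{\lceil m/4\rceil}{s}=\Omega(n^s)$. By Lemma 4, each member of $\mathcal S(\boldsymbol x)$ is within distance $2s\le t$ of $\boldsymbol x$, so these sets are pairwise disjoint. Therefore $|\mathcal C|\le2^ne^{-m/8}+O(2^n/n^s)$. ∎

When $t$ is odd, one unit of distance is left unused, and a longer move exploits it. For $k\ge1$, define

$$W_k=\big\{(010^{\ell-2})^j\circ(10^{\ell-1})^{k-j}: j\in[0,k]\big\}\subseteq\Sigma_2^{k\ell}.$$

By Lemma 4, replacing a substring that belongs to $W_k$ by another member of $W_k$ changes exactly two entries of the read vector.

**Lemma 6.** If $t=2s+1$, every $t$-substitution $\ell$-read code $\mathcal C\subseteq\Sigma_2^n$ has size $O\big(2^n/(n^s\log n)\big)$.

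*Proof:* Let $k=\lfloor(\log n)/(2\ell)\rfloor$. Write each word as $\boldsymbol u\circ\boldsymbol v$, with $\boldsymbol u$ of length $\lfloor n/2\rfloor$. Cut $\boldsymbol u$ into blocks of length $k\ell$, ignoring any remainder. A random block lies in $W_k$ with probability at least $2^{-k\ell}\ge n^{-1/2}$. Hence the fraction of prefixes with no block in $W_k$ is at most $e^{-\Omega(\sqrt n/\log n)}$.

Partition the other prefixes into classes of size $k+1$, by letting the first block that lies in $W_k$ range over $W_k$. If $\boldsymbol u\circ\boldsymbol v$ and $\boldsymbol u'\circ\boldsymbol v'$ are distinct codewords with prefixes in the same class, then

$$2t<d(\boldsymbol u\circ\boldsymbol v,\boldsymbol u'\circ\boldsymbol v)+d(\boldsymbol u'\circ\boldsymbol v,\boldsymbol u'\circ\boldsymbol v')\le2+d(\boldsymbol v,\boldsymbol v').$$

Thus the codewords associated with one class have distinct suffixes, and these form a $2s$-substitution $\ell$-read code of length $\lceil n/2\rceil$. Lemma 5 now gives

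$$|\mathcal C|\le2^ne^{-\Omega(\sqrt n/\log n)}+\frac{2^{\lfloor n/2\rfloor}}{k+1}\cdot O\Big(\frac{2^{\lceil n/2\rceil}}{n^s}\Big).\qquad∎$$

We turn to the upper bound, which is independent of Lemmas 4–6. The idea is that, for typical words, differences between read vectors come in groups of at least two. Then $2t$ differences occupy at most $t$ separate places.

**Definition 7.** Let $K=\lceil\log n\rceil+2$ and $L=K\ell$. Let $\mathcal T$ be the set of words in $\Sigma_2^n$ that are not constant on any progression $\{j,j+\ell,\dots,j+(K-1)\ell\}\subseteq[n]$. For $t\ge1$, let

$$\mathcal E=\{\boldsymbol x-\boldsymbol y:\ \boldsymbol x,\boldsymbol y\in\mathcal T,\ 0<d(\boldsymbol x,\boldsymbol y)\le2t\}\subseteq\{-1,0,1\}^n.$$

A union bound gives $|\mathcal T|\ge2^n(1-n2^{1-K})\ge2^{n-1}$.

**Lemma 8.** Let $\boldsymbol z\in\mathcal E$ and $\boldsymbol e=\mathcal R(\boldsymbol z)$. If $e_i\ne0$, then $e_{i'}\ne0$ for some $i'$ with $0<|i'-i|\le L$.

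*Proof:* Suppose not. Then (1) gives $z_i-z_{i-\ell}=e_i\ne0$. Now let $j=i+r\ell$ with $0<|r|<K$. Both $j$ and $j-1$ are within $L$ of $i$, and neither equals $i$, because $\ell\ge2$. So (1) gives $z_j=z_{j-\ell}$. Consequently,

$$z_i=z_{i+\ell}=\dots=z_{i+(K-1)\ell}\qquad\text{and}\qquad z_{i-\ell}=z_{i-2\ell}=\dots=z_{i-K\ell}.$$

Since $z_i\ne z_{i-\ell}$, one of these chains consists of $K$ equal nonzero entries, whose positions must lie in $[n]$. Write $\boldsymbol z=\boldsymbol x-\boldsymbol y$ with $\boldsymbol x,\boldsymbol y\in\mathcal T$. As $z_j=1$ forces $x_j=1$ and $z_j=-1$ forces $x_j=0$, the word $\boldsymbol x$ is constant on this chain. This contradicts $\boldsymbol x\in\mathcal T$. ∎

Call the difference between two consecutive positions in the support of $\boldsymbol e$ a *gap*. A gap is *short* if it is at most $L$, and *long* otherwise. The long gaps split the support into *clusters*. By Lemma 8, every cluster has at least two positions, so there are at most $t$ clusters.

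**Lemma 9.** There is an integer $D=O(n^{t-1}\log^tn)$ such that, for each $j\in[n]$, at most $D$ vectors in $\mathcal E$ have their last nonzero entry at position $j$.

*Proof:* Such a vector $\boldsymbol z$ is determined by $\boldsymbol e=\mathcal R(\boldsymbol z)$, whose last nonzero entry is at position $j+\ell-1$. There are $O(1)$ ways to choose the size $w\le2t$ of the support of $\boldsymbol e$, the sequence of its nonzero values in $[-\ell,\ell]$, and which gaps are long. It remains to choose the lengths of the $w-1$ gaps. If $g$ of them are long, then $g\le t-1$. Since $L\le n$, the number of choices is at most

$$(n+\ell)^gL^{2t-1-g}\le(n+\ell)^{t-1}L^t.\qquad∎$$

This count allows a single checksum to detect all of $\mathcal E$.

**Construction A.** Choose $\alpha_1,\dots,\alpha_n\in\mathbb Z_{D+1}$ in this order. At step $j$, choose $\alpha_j$ so that $\sum_{i\le j}\alpha_iz_i\ne0$ for every $\boldsymbol z\in\mathcal E$ whose last nonzero entry is at position $j$. Each such $\boldsymbol z$ excludes exactly one value, because $z_j=\pm1$, so Lemma 9 guarantees a choice. For $c\in\mathbb Z_{D+1}$, let

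$$\mathcal C_c=\Big\{\boldsymbol x\in\mathcal T:\ \sum_{i=1}^n\alpha_ix_i=c\Big\}.\qquad\square$$

**Theorem 10.** For all fixed $t\ge1$ and $\ell\ge2$,

$$\Big\lfloor \frac t2\Big\rfloor\log n+(t\bmod 2)\log\log n-O(1)\;\le\;\rho(n,t)\;\le\;(t-1)\log n+t\log\log n+O(1).$$

In particular, the bound $\rho(n,t)\ge t\log n-O(1)$ fails for all such $t$ and $\ell$.

*Proof:* The lower bound follows from Lemmas 5 and 6. For the upper bound, the difference of two words in $\mathcal C_c$ has checksum zero, so it is not in $\mathcal E$. Hence $\mathcal C_c$ is a $t$-substitution $\ell$-read code. These $D+1$ codes partition $\mathcal T$, so one of them has at least $2^{n-1}/(D+1)$ words. ∎

For $t=2$ and every fixed $\ell\ge2$, the optimal redundancy thus lies between $\log n-O(1)$ and $\log n+2\log\log n+O(1)$.

**Remark 11.** The error in [8] is in the final estimate of the size of its clique cover. That size, divided by $2^n$, contains the term

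$$2^{-(2p-1)t}\sum_{r=0}^{m-t}\binom{r+t-1}{t-1}\lambda^r,\qquad\text{where }\lambda=1-\frac{2p}{2^{2p}},$$

with $p=\lceil\frac12(1-\epsilon)\log n\rceil$ and $m=\lfloor \ell/2\rfloor\lfloor n/(p\ell)\rfloor$. Lemma 16 of [8] bounds the sum by a constant for *fixed* $\lambda<1$, but here $\lambda$ tends to $1$ with $n$. The full series equals $(1-\lambda)^{-t}=(2^{2p}/2p)^t$, which cancels the prefactor and leaves only $p^{-t}$.

No better estimate is possible. Each clique in that cover has at most $p^t$ words, so the cover has at least $2^n/p^t$ cliques. It can therefore certify at most $t\log\log n+O(1)$ bits. For $t\ge2$, Lemma 5 alone gives more.

## IV. Correcting Three Substitutions

In this section $t=3$, and we show that $(1+o(1))\log n$ bits suffice. There are now at most three clusters. We cut the read vector into blocks so that no cluster is split, and label the blocks by vectors of which any three are linearly independent.

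Let $P=5L+1$. First choose positive integers $\beta_0,\dots,\beta_{P-1}$ such that $\sum_r c_r\beta_r\ne0$ whenever the $c_r$ lie in $[-\ell,\ell]$ and between one and six of them are nonzero. If they are chosen in order, each must avoid at most $2\ell((2\ell+1)P)^5$ values. We may therefore take all of them to be $O(P^5)$. Extend the sequence periodically by $\beta_i=\beta_{i\bmod P}$.

Next, let

$$m=\Big\lceil\sqrt{\log n/\log\log n}\,\Big\rceil,\qquad B=\lceil n^{1/m}\rceil,$$

so that $n\le B^m\le2^mn$. For $a\in[0,n-1]$, let $\boldsymbol\delta(a)\in[0,B-1]^m$ be the vector of base-$B$ digits of $a$. Using the Euclidean norm, define

$$\boldsymbol h(a)=\big(1,\ \boldsymbol\delta(a),\ \|\boldsymbol\delta(a)\|^2\big)\in\mathbb Z^{m+2}.$$

Any three distinct vectors $\boldsymbol h(a)$ are linearly independent over $\mathbb R$. Indeed, their first coordinates equal $1$, so a dependence would give three distinct collinear points on the graph of $\|\cdot\|^2$. Strict convexity rules this out.

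**Definition 12.** For $\boldsymbol z\in\mathbb Z^n$ and $\sigma\in[0,P-1]$, let

$$H_\sigma(\boldsymbol z)=\sum_{i=1}^{n+\ell-1}\beta_i\,\mathcal R(\boldsymbol z)_i\;\boldsymbol h\Big(\Big\lfloor\frac{i+\sigma}{P}\Big\rfloor\Big),$$

and let $H=(H_0,\dots,H_{P-1})$.

For large $n$, all arguments of $\boldsymbol h$ here lie in $[0,n-1]$. The map $H$ is linear. The next two lemmas show that it detects $\mathcal E$ while taking few values on it.

**Lemma 13.** $H(\boldsymbol z)\ne\boldsymbol 0$ for every $\boldsymbol z\in\mathcal E$.

*Proof:* Let $\boldsymbol e=\mathcal R(\boldsymbol z)$. Each shift $\sigma$ partitions the integers into blocks $I_a=\{i:\lfloor(i+\sigma)/P\rfloor=a\}$. The two ends of a short gap fall in different blocks for at most $L$ shifts. There are at most five gaps and $P>5L$, so some shift $\sigma$ splits no cluster.

For this shift, the support of $\boldsymbol e$ meets one, two or three blocks. In $H_\sigma(\boldsymbol z)$, the label $\boldsymbol h(a)$ of such a block has coefficient $\sum_{i\in I_a}\beta_ie_i$. This is nonzero by the choice of the $\beta_r$, since the positions in a block are distinct modulo $P$. The labels are linearly independent, so $H_\sigma(\boldsymbol z)\ne\boldsymbol 0$. ∎

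**Lemma 14.** $\log|H(\mathcal E)|\le\log n+O(\sqrt{\log n\log\log n})$.

*Proof:* Let $\boldsymbol z\in\mathcal E$, $\boldsymbol e=\mathcal R(\boldsymbol z)$ and $C=6\ell\max_r\beta_r=O(P^5)$. In absolute value, the first coordinate of $H_0(\boldsymbol z)$ is at most $C$, the next $m$ are at most $CB$, and the last is at most $CmB^2$. Hence $H_0$ takes at most $(3C)^{m+2}mB^{m+2}$ values on $\mathcal E$.

The other shifts add little. With $a_i=\lfloor i/P\rfloor$, we have

$$H_\sigma(\boldsymbol z)-H_0(\boldsymbol z)=\sum_{i:\ (i\bmod P)+\sigma\ge P}\beta_ie_i\big(\boldsymbol h(a_i+1)-\boldsymbol h(a_i)\big).$$

All these differences are determined by the list of at most six triples

$$\big(e_i,\ i\bmod P,\ \boldsymbol h(a_i+1)-\boldsymbol h(a_i)\big),\qquad e_i\ne0.$$

The vector $\boldsymbol h(a+1)-\boldsymbol h(a)$ depends only on the number of trailing digits of $a$ equal to $B-1$, and on the value of the next digit. It thus has at most $mB$ possible values, and there are $O((PmB)^6)$ possible lists. Multiplying the two counts gives

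$$\log|H(\mathcal E)|\le m\log B+O(m\log P+\log B)\le\log n+O\Big(m\log\log n+\frac{\log n}{m}\Big).$$

The choice of $m$ completes the proof. ∎

**Theorem 15.** For every fixed $\ell\ge2$,

$$\log n+\log\log n-O(1)\;\le\;\rho(n,3)\;\le\;\log n+O\big(\sqrt{\log n\log\log n}\big).$$

*Proof:* The lower bound is part of Theorem 10. For the upper bound, form a graph on $H(\mathcal T)$ in which two vectors are adjacent if their difference lies in the symmetric set $H(\mathcal E)$. By Lemma 13 the graph has no loops. Its degrees are at most $|H(\mathcal E)|$, so it has a proper coloring with $|H(\mathcal E)|+1$ colors.

Give each $\boldsymbol x\in\mathcal T$ the color of $H(\boldsymbol x)$. By linearity, distinct words of $\mathcal T$ at distance at most six receive different colors. The largest color class is therefore a $3$-substitution $\ell$-read code with at least $2^{n-1}/(|H(\mathcal E)|+1)$ words. Lemma 14 gives the stated redundancy. ∎

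**Remark 16.** Matching the lower bound for larger $t$ would have consequences for classical codes. Fix $q\ge2$ and cut words into blocks of length $(q-1)\ell$. By Hoeffding's inequality, there is an $N=\Theta(n)$ such that all but an exponentially small fraction of words have at least $N$ blocks in $W_{q-1}$. Since $\rho(n,t)=O(\log n)$, at least half of an optimal code consists of such words.

Letting the first $N$ of these blocks range over $W_{q-1}$ partitions such words into copies of $\Sigma_q^N$. On each copy, $d$ is at most twice the $q$-ary Hamming distance. By averaging, some copy contains a $q$-ary code of minimum distance at least $t+1$ and redundancy at most $\rho(n,t)+1$ bits.

Thus, if $\rho(n,t)=(\lfloor t/2\rfloor+o(1))\log n$, then codes of distance $t+1$ attain the leading term of the Hamming bound over every fixed alphabet. For $t\ge5$, the best coefficient that we know to be achievable over all alphabets is $t-2$ [13], which exceeds $\lfloor t/2\rfloor$.

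## V. Conclusion

For binary inputs and fixed $t,\ell\ge2$, correcting $t$ substitutions in a read vector costs less than the $t\log n-O(1)$ bits claimed in [8], with a saving of at least $(1-o(1))\log n$ bits. A sphere-packing argument gives the valid lower bound $\lfloor t/2\rfloor\log n-O(1)$, whose leading term is optimal for $t=2$ and $t=3$. For $t\ge4$, our bounds leave the coefficient of $\log n$ between $\lfloor t/2\rfloor$ and $t-1$. A natural next question is whether the coefficient $2$ can be achieved for $t=4$, as it can for classical codes of distance five over every fixed alphabet [13].
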